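# DIMENSION-FREE ESTIMATION OF THE MEAN DEPENDENCE SPECTRUM IN NONPARAMETRIC TENSOR RESPONSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** The eigenvalues of the tensor martingale difference divergence tell how many directions of a tensor response depend on the predictor in mean, and how strongly. We estimate all of their square roots simultaneously, with no condition on eigengaps, ranks or tensor dimensions. The error is governed by a constant $\kappa$ that combines the variability of the mean function with the Frobenius norm, rather than the trace, of the error covariance. For normal errors that are independent of the predictor and have an arbitrary unknown covariance, a tuning-free estimator has expected maximal error $O\{(\kappa/n)^{1/2}\}$. This rate is minimax for every positive definite separable covariance, when the predictor distribution is fixed and the squared norm of the mean is at most the Frobenius norm of the covariance. Under moment conditions alone, a second estimator, which uses an upper bound on $\kappa$, loses only the square root of the logarithm of the structural dimension. The first result rests on a new analogue of Weyl's inequality. A circular complex normal perturbation with arbitrary covariance $\Sigma$ moves the ordered eigenvalues of a Hermitian matrix by an expected maximal distance $O(\|\Sigma\|_F^{1/2})$, whatever the size of the matrix.

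**Key words and phrases:** Martingale difference divergence, minimax rate, non-Hermitian perturbation, order determination, tensor regression, Weyl's inequality.

## 1. Introduction

A regression with a tensor response often has far more response entries than observations. Lee, Zhang and Li (2025) reduced such a response without modeling its mean, by extending the martingale difference divergence (MDD) matrix of Lee and Shao (2018) to each mode of the tensor. The eigenvectors of their tensor MDD span the mean dimension reduction subspace. Its eigenvalues are used to select the dimension, through the criterion of Zhu et al. (2020), and to report how much mean dependence has been retained. Their theory keeps the structural dimension fixed, and covers a diverging mode size $r_k$ only when $r_k^2/n\to0$. It leaves open how large a response can be before this spectrum can no longer be learned.

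One line of work estimates a matrix first and then reads off its spectrum. This approach is well understood for white noise (Benaych-Georges and Nadakuditi, 2012; Cai and Zhang, 2018), and has been extended to noise that can be whitened or has independent entries (Leeb and Romanov, 2021; Landa et al., 2026). Chen, Cheng and Fan (2021) and Bordenave, Coste and Nadakuditi (2023) discovered that the eigenvalues of a non-symmetric estimate can be more accurate than its singular values. Their results concern low-rank signals with independent noise or sampling across entries. For an unstructured covariance, the general tool remains Weyl's inequality, which charges the full operator norm of the noise.

Another line of work estimates spectral quantities directly. Kong and Valiant (2017) used unbiased moment estimators to recover a covariance spectrum in average error. Chang and Kuchibhotla (2026) debiased general smooth functionals, and Zhang (2026) estimated a low-order spectral moment of a kernel cross-covariance operator. These results do not bound the error in every eigenvalue. Swartworth and Woodruff (2023) did obtain such a bound, but from Gaussian sketches chosen by the analyst.

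In this article, we show that the whole spectrum of the tensor MDD can be estimated at a rate determined by the Frobenius norm of the error covariance. For normal errors with a separable covariance, this is also the rate at which a single direction of mean dependence first becomes detectable. Estimating all the eigenvalues is then no harder than testing whether they all vanish. Our main tool is a perturbation theorem for circular normal noise with arbitrarily dependent entries, in which neither the size nor the rank of the matrix appears. We also give an estimator for heteroscedastic and heavy-tailed errors. It has the same rate when the structural dimension is bounded, and loses at most a factor of order $(\log n)^{1/2}$ otherwise.

Section 2 develops the estimators and the lower bound, and Section 3 applies them to testing the dimension. Section 4 discusses what remains open. All proofs are in the Supplementary Material.

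## 2. Estimating the Mean Dependence Spectrum

### 2.1. Model and noise level

Let $(X_h,\mathcal Y_h)$, $h=1,\ldots,n$, be independent copies of $(X,\mathcal Y)\in\mathbb R^p\times\mathbb R^{r_1\times\cdots\times r_m}$, with $\mathbb E(\|X\|^2+\|\mathcal Y\|_F^2)<\infty$. Write

$$\mathcal Y=F(X)+\varepsilon,\qquad \mathbb E(\varepsilon\mid X)=0,\qquad \mathrm{cov}\{\mathrm{vec}(\varepsilon)\mid X\}=\Sigma(X),$$

and let $\mu=\mathbb E(\mathcal Y)$. No smoothness is imposed on $F$. Fix a mode $k$, and let $\mathcal Y_{(k)}$ be the mode-$k$ matricization. With primes denoting an independent copy, the mode-$k$ tensor MDD is

$$M^{(k)}=-\mathbb E\left\{(\mathcal Y-\mu)_{(k)}(\mathcal Y'-\mu)_{(k)}^{\mathrm T}\|X-X'\|\right\}.$$

We write its eigenvalues as $\sigma_1^2\ge\cdots\ge\sigma_{r_k}^2$, with $\sigma_j\ge0$. Its rank $d_k$ is the dimension of the mode-$k$ mean dimension reduction subspace (Lee, Zhang and Li, 2025, Proposition 1).

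Our bounds are expressed through

$$\kappa=\mathbb E\left[\|X-X'\|\left\{\|F(X)-\mu\|_F^2+\|\Sigma(X)\|_F\right\}\right],\tag{2.1}$$

which we assume is finite. The moment conditions of Lee, Zhang and Li (2025, Theorem 1) imply this. Throughout, $C$ and $c$ are positive universal constants that may change from line to line, and $\mathrm i=\sqrt{-1}$. For operators, $\|\cdot\|_F$ is the Hilbert–Schmidt norm.

By Schoenberg's theorem, there is a map $\phi$ into a separable Hilbert space with $\|\phi(x)-\phi(x')\|^2=2\|x-x'\|$. We center it so that $\mathbb E\phi(X)=0$. Expanding $\langle\phi(X),\phi(X')\rangle$ gives

$$M^{(k)}=\Theta\Theta^*,\qquad \Theta=\mathbb E\left\{(\mathcal Y-\mu)_{(k)}\otimes\phi(X)^*\right\}.\tag{2.2}$$

Thus the $\sigma_j$ are the singular values of a mean operator.

### 2.2. A perturbation inequality for circular noise

**Definition 1.** A random matrix is *circular normal* if it has the form $G=\sum_a\xi_aB_a$. Here the $B_a$ are finitely many fixed complex matrices, and the real and imaginary parts of the $\xi_a$ are independent Normal$(0,1/2)$ variables. We write $v(G)=\|\mathbb E\{\mathrm{vec}(G)\mathrm{vec}(G)^*\}\|_F$.

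The definition allows any covariance among the entries of $G$.

**Theorem 1.** *Let $A$ be a fixed complex $N\times N$ matrix, and let $a_1\ge\cdots\ge a_N$ be the eigenvalues of $(A+A^*)/2$. Let $G$ be circular normal, and list the eigenvalues $z_1,\ldots,z_N$ of $A+G$ in decreasing order of their real parts. For every $t>C\|A-A^*\|_F$,*

$$\mathbb P\left(\max_j|z_j-a_j|>t\right)\le\frac{Cv(G)^2}{t^4}.$$

*Consequently, $\mathbb E\max_j|z_j-a_j|\le C\{\|A-A^*\|_F+v(G)^{1/2}\}$.*

We make three remarks. First, the order is sharp. If $A=0$ and $G$ has independent entries of unit variance, then $v(G)=N$ and the spectral radius of $G$ is of order $N^{1/2}$.

Second, the bound can be far below the operator norm of $G$. Define

$$\mathcal D(B)=\begin{pmatrix}0&B\\B^{\mathrm T}&0\end{pmatrix},$$

with no complex conjugation. If $g$ is a standard circular normal vector of length $N$, then $G=\mathcal D(g)$ has norm of order $N^{1/2}$, whereas $v(G)^{1/2}$ is of order $N^{1/4}$. A real normal $g$ produces eigenvalues of order $N^{1/2}$, so circularity is essential.

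Third, there is no logarithm. For deterministic non-Hermitian perturbations, even the bound in terms of the operator norm requires a factor $\log N$ (Kahan, 1975).

The proof has two parts. A regularized determinant first keeps eigenvalues out of spectral gaps, in the spirit of Bordenave, Chafaï and García-Zelada (2022). We bound it by a fermionic estimate modeled on Christiansen (2024). We then open artificial gaps by low-rank changes of $A$, and use subharmonicity to recover the ordering of the eigenvalues.

### 2.3. Normal errors with an unknown covariance

To use Theorem 1, we must make the noise circular without knowing its covariance. Let $\Pi=I_n-11^{\mathrm T}/n$, and let

$$\Gamma=-n^{-2}\,\Pi\,(\|X_h-X_l\|)_{h,l\le n}\,\Pi.$$

On the orthogonal complement of $1$, this matrix has eigenvalues $\nu_1\ge\cdots\ge\nu_{n-1}\ge0$ and orthonormal eigenvectors $e_l$. Put $V_l=\sum_he_{lh}(\mathcal Y_h)_{(k)}$. The usual sample tensor MDD is $\sum_l\nu_lV_lV_l^{\mathrm T}$.

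Let $q=\lfloor(n-1)/2\rfloor$, and draw a uniform random permutation $\pi$ of $\{1,\ldots,q\}$, independently of the data. We propose the complex symmetric matrix

$$\widehat M^{(k)}_{\mathbb C}=\sum_{l=1}^q\nu_l\left(V_l+\mathrm iV_{q+\pi(l)}\right)\left(V_l+\mathrm iV_{q+\pi(l)}\right)^{\mathrm T}.\tag{2.3}$$

Take the principal square roots of its eigenvalues, and let $\widehat\sigma_1\ge\cdots\ge\widehat\sigma_{r_k}$ be their real parts. The computation requires two eigendecompositions and no tuning parameter. Adding imaginary noise to remove bias goes back to Stefanski (1989). The second set of contrasts, which has the same Gram matrix as the first, resembles the knockoffs of Barber and Candès (2015).

**Theorem 2.** *Suppose $n\ge3$, and $\varepsilon$ is normal and independent of $X$, with an arbitrary covariance $\Sigma$. Then*

$$\mathbb E\max_{1\le j\le r_k}|\widehat\sigma_j-\sigma_j|\le C\left(\frac\kappa n\right)^{1/2}.$$

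For comparison, fix a nondegenerate law of $X$, so that $\nu_1$ is of order $1/n$, and let $F=0$. The usual sample matrix dominates $\nu_1V_1V_1^{\mathrm T}$, and $V_1$ is distributed as $\varepsilon_{(k)}$. Its error is therefore at least of order $\|\varepsilon_{(k)}\|_{\mathrm{op}}/\sqrt n$. Table 1 gives three examples.

*Table 1. Orders of the maximal error, multiplied by $\sqrt n$, when $F=0$.*

| Response and error covariance | Sample tensor MDD, at least | Estimator (2.3), at most |
|---|---|---|
| Vector of length $r$, identity | $r^{1/2}$ | $r^{1/4}$ |
| $r\times r\times r$, identity | $r$ | $r^{3/4}$ |
| $r\times r$, separable, both factors with eigenvalues $j^{-3/4}$ | $r^{1/8}$ | $1$ |

In the last example, the estimator is root-$n$ consistent however fast $r$ grows.

The device also applies outside regression. Suppose $Y_1,Y_2$ are independent normal matrices with a common mean and a common unknown covariance $\Sigma$. Apply Theorem 1 to $\mathcal D[\{(1+\mathrm i)Y_1+(1-\mathrm i)Y_2\}/2]$. This estimates all singular values of the mean with expected maximal error at most $C\|\Sigma\|_F^{1/2}$.

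### 2.4. Estimation under moment conditions alone

Without normality, we estimate a Fourier transform of the spectrum. The construction combines the ordered products of Kong and Valiant (2017) with the Poisson estimator of an exponential (Beskos et al., 2006). Campbell (2019) used related random products for quantum simulation.

Each of the $\lfloor n/2\rfloor$ disjoint pairs of observations gives an unbiased estimator of $\Theta$,

$$Z_h=\tfrac12(\mathcal Y_{2h}-\mathcal Y_{2h-1})_{(k)}\otimes\{\phi(X_{2h})-\phi(X_{2h-1})\}^*.$$

Fix a resolution $s>0$ and put $n_0=n/24$. With $\varphi$ the standard normal density, define for $u\ge0$

$$f_x(u)=\int_0^u\{\varphi(y-x)-\varphi(y+x)\}\,dy,\qquad w_x(u)=\min(1,u^2)e^{-2(u-x)^2/3}.$$

The sum $\sum_jf_x(\sigma_j/s)$ is a smoothed count of the $\sigma_j$ that exceed $sx$.

**Step 1:** Draw three independent Poisson$(n_0)$ variables, and form three disjoint blocks of the $Z_h$ with these sizes. In each block, compute

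$$\widehat\psi(t)=\frac12\mathrm{tr}\left[I-\prod_h\left\{I+\frac{\mathrm it}{n_0s}\mathcal D(Z_h)\right\}\right],$$

with the factors in the order of their indices. This is a real polynomial in $t$. It can be computed from the responses and the distances between predictors.

**Step 2:** For each integer $2\le x\le\sqrt n$, let $\widehat N(x)$ be the median over the three blocks of

$$\frac2\pi\int_0^\infty t^{-1}e^{-t^2/2}\sin(tx)\,\widehat\psi(t)\,dt.\tag{2.4}$$

**Step 3:** Consider the finite measures $\eta$ on $[0,\sqrt n]$ that satisfy, for all these $x$,

$$\left|\widehat N(x)-\int f_x\,d\eta\right|\le c_0\left(1+\int w_x\,d\eta\right),\tag{2.5}$$

where $c_0$ is a small universal constant. Choose one that minimizes $\int\min(1,u^2)\,d\eta(u)$ to within one; this is a linear program in $\eta$. Set

$$\check\sigma_j=s\inf\{u\ge0:\eta(u,\infty)\le j-1/2\}.$$

If there are too few pairs in Step 1, or no feasible measure in Step 3, set all $\check\sigma_j=0$.

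**Theorem 3.** *Under the moment conditions of Section 2.1, for every $s>0$,*

$$\mathbb P\left[\max_j|\check\sigma_j-\sigma_j|>Cs\sqrt{\log\{2+\min(d_k,n)\}}\right]\le\frac{C\kappa^2}{n^2s^4}+e^{-n/4}.$$

Taking $s$ to be a large multiple of $(\kappa/n)^{1/2}$ recovers the rate of Theorem 2, in probability, whenever $d_k$ is bounded. The procedure does not use $d_k$, and the errors may be skewed, heavy-tailed and heteroscedastic.

### 2.5. Optimality

The next result shows that $\|\Sigma\|_F$ measures the difficulty of each separable covariance individually.

**Theorem 4.** *Fix a nondegenerate law of $X$ with finite variance. Let $\varepsilon$ be normal and independent of $X$, and let $\mathrm{vec}(\varepsilon_{(k)})$ have a known positive definite covariance $\Sigma=\Sigma_2\otimes\Sigma_1$, where $\Sigma_1$ is $r_k\times r_k$. Let $\mathcal F$ be the class of mean functions with $\sup_x\|F(x)\|_F^2\le\|\Sigma\|_F$.*

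*(i) There are positive constants $c_X,C_X$, depending only on the law of $X$, such that for $n\ge3$,*

$$c_X\left(\frac{\|\Sigma\|_F}n\right)^{1/2}\le\inf_{\widetilde\sigma}\sup_{F\in\mathcal F}\mathbb E\max_j|\widetilde\sigma_j-\sigma_j|\le C_X\left(\frac{\|\Sigma\|_F}n\right)^{1/2}.$$

*The lower bound also holds under the restriction $d_k\le1$.*

*(ii) Let the dimensions and $\Sigma$ vary with $n$, and let $0<\lambda_n=o(\|\Sigma\|_F/n)$. Consider testing $d_k=0$ against the alternatives in $\mathcal F$ with $d_k=1$ and $\sigma_1^2=\lambda_n$. The worst-case power of any test exceeds its size by at most $o(1)$.*

Estimator (2.3) attains the upper bound without knowing $\Sigma$, or that $\Sigma$ is separable. The class $\mathcal F$ does not restrict the structural dimensions of the other modes. For a matrix response, both are at most one in our lower-bound construction.

## 3. Testing the Dimension

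The mean independence test of Lee, Zhang and Li (2025) treats the directions under test as given, and their applications split the sample to estimate them. A uniform bound on the spectrum lets us test

$$H_{0,d}:\ d_k\le d$$

for all $d$ at once, without estimating any direction.

Let $\bar\kappa\ge\kappa$ be a known positive bound, and fix $\alpha\in(0,1)$. We consider two settings.

(a) The errors are as in Theorem 2. Use $\widetilde\sigma_j=\widehat\sigma_j$ and $t_n=C\alpha^{-1}(\bar\kappa/n)^{1/2}$.

(b) Only the moment conditions hold, and $n\ge4\log(2/\alpha)$. Use $\widetilde\sigma_j=\check\sigma_j$ with $s=C\alpha^{-1/4}(\bar\kappa/n)^{1/2}$, and $t_n=Cs\{\log(2+\bar d)\}^{1/2}$. Here $\bar d$ is any known bound on $\min(d_k,n)$, so $\bar d=n$ is always allowed.

**Corollary 1.** *Let $\widehat d_k=\#\{j:\widetilde\sigma_j>t_n\}$. In either setting, with probability at least $1-\alpha$, every interval $\widetilde\sigma_j\pm t_n$ contains $\sigma_j$, and*

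$$\#\{j:\sigma_j>2t_n\}\le\widehat d_k\le d_k.$$

Rejecting $H_{0,d}$ when $\widehat d_k>d$ therefore controls the familywise error at level $\alpha$. It has power at least $1-\alpha$ when $\sigma_{d+1}>2t_n$. In setting (a), if $n\sigma_{d_k}^2/\bar\kappa\to\infty$ and $\alpha$ decreases slowly enough, then $\widehat d_k$ is consistent, even for diverging $d_k$. Theorem 4(ii) shows that the order $\|\Sigma\|_F/n$ of this signal requirement cannot be lowered for separable covariances.

## 4. Conclusion

The spectrum of the tensor MDD can be estimated much more accurately than the operator norm of the noise suggests. For independent homoscedastic normal errors, our bound contains no logarithm and requires no knowledge of the covariance.

Several questions remain. First, we do not know whether the logarithm in Theorem 3 is needed for non-normal errors. Second, the lower bound concerns separable covariances with no rank restriction on the other modes. Particular nonseparable covariances, or low rank in all of three or more modes, may allow faster rates. Finally, our constants are not optimized, and Corollary 1 needs a bound on $\kappa$. A sharp data-driven calibration and a numerical study are left for future work.

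## Supplementary Material

### S1. Three lemmas

Let $c_i$ and $c_i^*$ be the annihilation and creation operators on the exterior algebra of a finite-dimensional complex space. They satisfy $c_ic_j+c_jc_i=0$ and $c_ic_j^*+c_j^*c_i=\delta_{ij}$. If a vector $\Psi$ has exterior degree at most $\ell$, then $\sum_i\|c_i\Psi\|^2\le\ell\|\Psi\|^2$.

A *form of order $b$* is an operator

$$W=\sum_{i_1,\ldots,i_b}w_{i_1\cdots i_b}\,c_{i_1}^*\cdots c_{i_a}^*\,c_{i_{a+1}}\cdots c_{i_b},$$

for a fixed $0\le a\le b$. We write $|w|$ for the Euclidean norm of its coefficient array. The case $a=2$ of the next lemma is due to Christiansen (2024), whose anticommutator argument we adapt.

**Lemma 1.** *If $W$ has order four and $\Psi$ has degree at most $\ell$, then $\|W\Psi\|\le C(\ell+1)|w|\,\|\Psi\|$.*

*Proof.* Let $K_b(\ell)$ be the supremum of $\|W\Psi\|$ over forms of order $b$ with $|w|\le1$ and unit vectors $\Psi$ of degree at most $\ell$. The anticommutation relations give $K_1(\ell)\le1$.

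Let $b\ge2$. If the last factor of $W$ is an annihilator, write $W=\sum_iW_ic_i$. The Cauchy–Schwarz inequality gives $\|W\Psi\|\le\ell^{1/2}K_{b-1}(\ell)$. Otherwise all factors are creators, and the same argument applies to $W^*$ on vectors of degree at most $\ell+b$. In both cases,

$$K_b(\ell)\le(\ell+b)^{1/2}K_{b-1}(\ell+b).\tag{S.1}$$

Now let $W$ have order three. Then $\|W\Psi\|^2\le\langle\Psi,(W^*W+WW^*)\Psi\rangle$. Move all creators to the left in both products. The terms of order six cancel, because interchanging two groups of three anticommuting factors changes the sign. What remains is a bounded number of forms of orders four, two and zero. Their coefficient arrays are contractions of $w$ with $\bar w$, and so have norm at most $|w|^2$. Hence

$$K_3(\ell)^2\le C\{K_4(\ell)+K_2(\ell)+1\}.$$

Put $\gamma=\sup_\ell K_4(\ell)/(\ell+1)$, which is finite because the space is finite-dimensional. Combining the last display with (S.1) for $b=2$ and $b=4$ gives $\gamma^2\le C(\gamma+1)$. Thus $\gamma\le C$. ∎

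Write $\det_2(I+G)=\det(I+G)\exp\{-\mathrm{tr}(G)\}$.

**Lemma 2.** *If $G$ is a circular normal square matrix with $v(G)\le c$, then $\mathbb E|\det_2(I+G)-1|^4\le Cv(G)^4$.*

*Proof.* Write $G=\sum_a\xi_aB_a$, and suppose first that $\mathrm{tr}(B_a)=0$ for every $a$. Let $e_j(G)$ be the $j$th elementary symmetric function of the eigenvalues. We claim that

$$\mathbb E|e_j(G)|^2\le\{Cv(G)\}^j.\tag{S.2}$$

If $G$ is $N\times N$, take $4N$ annihilators. For $i\le N$, put $\chi_i=c_i+c_{N+i}^*$ and $\widetilde\chi_i=c_i^*-c_{N+i}$. These $2N$ operators all anticommute. Let $\langle\cdot\rangle$ denote expectation in the unit vector of degree zero. Then $\langle\chi_i\widetilde\chi_l\rangle=\delta_{il}$, and Wick's formula gives

$$\langle\chi_{i_1}\widetilde\chi_{l_1}\cdots\chi_{i_j}\widetilde\chi_{l_j}\rangle=\det(\delta_{i_al_b})_{a,b\le j}.$$

The operators $Q(B)=\sum_{i,l}B_{il}\chi_i\widetilde\chi_l$ therefore commute, and $\langle Q(B)^j\rangle=j!\,e_j(B)$.

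Define $Q'(B)$ in the same way from the other $2N$ annihilators. Then $|e_j(G)|^2=\langle Q(G)^jQ'(\bar G)^j\rangle/(j!)^2$. For commuting variables $x_a,y_a$, we have $\mathbb E\{(\sum\xi_ax_a)^j(\sum\bar\xi_ay_a)^j\}=j!(\sum x_ay_a)^j$. It follows that

$$\mathbb E|e_j(G)|^2=\frac{\langle W^j\rangle}{j!},\qquad W=\sum_aQ(B_a)Q'(\bar B_a).$$

Because the $B_a$ are traceless, moving the creators to the left in $W$ produces no lower-order terms. So $W$ is a sum of 16 forms of order four. The coefficient array of each is, up to sign, a rearrangement of the covariance of $G$, and has norm $v(G)$. Each application of $W$ raises the degree by at most four. Lemma 1 now gives

$$|\langle W^j\rangle|\le\{Cv(G)\}^j\prod_{i=0}^{j-1}(4i+1)\le\{4Cv(G)\}^jj!,$$

which proves (S.2).

A polynomial of degree $j$ in normal variables satisfies $\|\cdot\|_{L^4}\le3^{j/2}\|\cdot\|_{L^2}$ (Janson, 1997, Theorem 5.10). Since $e_1(G)=0$,

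$$\|\det(I+G)-1\|_{L^4}\le\sum_{j\ge2}\{3Cv(G)\}^{j/2}\le Cv(G).$$

For general $G$, apply this to the traceless matrix $G_L=G\oplus\{-\mathrm{tr}(G)/L\}I_L$. As $L\to\infty$, $\det(I+G_L)\to\det_2(I+G)$. Also $v(G_L)\to v(G)$, because $v(G)$ is the Frobenius norm of the Gram matrix of the $B_a$. Fatou's lemma completes the proof. ∎

**Lemma 3.** *Let $\rho\ge4$, and let $g\le0$ be subharmonic on $\{|\zeta|<\rho\}$ with $g(0)\ge-1$. If $\theta$ is uniform on $[0,2\pi)$, then $\mathbb P\{g(e^{\mathrm i\theta})<-20\}\le C\rho^{-8}$.*

*Proof.* By the Riesz decomposition (Ransford, 1995, Theorem 4.5.4), there are a harmonic function $H\ge0$ and a positive measure $\tau$ with

$$-g(\zeta)=H(\zeta)+\int\log\left|\frac{\rho^2-\bar z\zeta}{\rho(\zeta-z)}\right|d\tau(z).$$

The sum of $H$ and the integral over $|z|\ge2$ is nonnegative and harmonic on $|\zeta|<2$, and is at most one at zero. By Harnack's inequality, it is at most three on the unit circle.

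Evaluating at zero also gives $\tau(|z|<2)\le1/\log(\rho/2)$. If this mass is zero, we are done. Otherwise let $\tau_0$ be the normalized restriction of $\tau$ to $|z|<2$. Then

$$-g(e^{\mathrm i\theta})\le3+\frac{U(\theta)}{\log(\rho/2)},\qquad U(\theta)=\int\log\frac{2\rho}{|e^{\mathrm i\theta}-z|}\,d\tau_0(z).$$

Since $\sup_z\mathbb E|e^{\mathrm i\theta}-z|^{-1/2}<\infty$, Jensen's inequality gives $\mathbb Ee^{U/2}\le C\rho^{1/2}$. Markov's inequality bounds the required probability by $C\rho^{1/2}(\rho/2)^{-17/2}$. ∎

### S2. Proof of Theorem 1

By scaling, it suffices to assume $\|A-A^*\|_F\le1/4$ and prove

$$\mathbb P\left(\max_j|z_j-a_j|>1400\right)\le Cv^2,\qquad v=v(G).$$

We may assume that $v$ is positive and smaller than any fixed universal constant.

Unitary conjugation preserves circular normality and $v$. By Schur's theorem, we may therefore write $A=\Lambda+B$. Here $\Lambda=\mathrm{diag}(\lambda_1,\ldots,\lambda_N)$ is real with decreasing entries, and $B$ is upper triangular with purely imaginary diagonal. Then $\|B\|_F\le\|B-B^*\|_F\le1/4$, and Weyl's inequality gives $|\lambda_j-a_j|\le1/4$. It remains to compare $z_j$ with $\lambda_j$.

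**Step 1: Opening gaps.** For each even integer $t$, let $J_t=\{j:t-1\le\lambda_j<t+1\}$. Let $\Delta_t$ be diagonal, with entry $\lambda_j-t+1$ for $j\in J_t$ and zero otherwise. Its norm is at most two, and its rank is at most $|J_t|$. Put $A_t=A-\Delta_t$. No diagonal entry of $\Lambda-\Delta_t$ lies in $(t-1,t+1)$.

For $l\in\mathbb Z$, put $y_l=\sinh(l/20)$ and $b_l=\cosh(l/20)$. Consider the diagonal matrix $D_{tl}=(t+\mathrm iy_l)I-\Lambda+\Delta_t$. Its $j$th entry has modulus at least $\max(b_l,|t-\lambda_j|)$. Hence the sum over $t$ of the inverse fourth powers of this modulus is at most $Cb_l^{-3}$. Define

$$v_{tl}=v\left(|D_{tl}|^{-1/2}G|D_{tl}|^{-1/2}\right),\qquad v_t^2=\sum_lv_{tl}^2.$$

The number $v_{tl}^2$ is the sum of the squared moduli of the covariance entries of $G$, each divided by a product of four entries of $|D_{tl}|$. By Hölder's inequality, $\sum_tv_{tl}^2\le Cv^2b_l^{-3}$. Therefore

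$$\sum_tv_t^2\le Cv^2.\tag{S.3}$$

Set $\rho_t=v_t^{-1/4}$. Since $v$ is small, $\rho_t\ge4$.

**Step 2: The gaps survive the noise.** Let $\mathcal G_t$ be the event that $wI-A_t-u\Delta_t-\zeta G$ is invertible on all of the polydiscs

$$|w-t-\mathrm iy_l|\le b_l/6,\qquad|u|\le b_l/12,\qquad|\zeta|\le\rho_t,\qquad l\in\mathbb Z.\tag{S.4}$$

We show that $\mathbb P(\mathcal G_t^c)\le Cv_t^2$.

Enlarge the three radii in (S.4) by the factor $3/2$. On the enlarged polydisc, $wI-A_t-u\Delta_t$ differs from $D_{tl}$ by a matrix of norm at most $3b_l/4$. Its inverse therefore has the form

$$R(w,u)=|D_{tl}|^{-1/2}V|D_{tl}|^{-1/2},\qquad\|V\|_{\mathrm{op}}\le4,$$

where $V$ is deterministic. Consider the holomorphic function

$$\det\nolimits_2\{I-\zeta R(w,u)G\}-1=\det\nolimits_2\left(I-\zeta V|D_{tl}|^{-1/2}G|D_{tl}|^{-1/2}\right)-1.$$

The circular normal matrix on the right has $v(\cdot)\le36\rho_t^2v_{tl}\le36v_t^{1/2}$, which is small. By Lemma 2, the function has fourth moment at most $C\rho_t^8v_{tl}^4$ at each point of the enlarged polydisc.

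The sub-mean value inequality gives the same bound, with a larger $C$, for its supremum over the original polydisc. Invertibility can fail only if this supremum is at least one. Thus

$$\mathbb P(\mathcal G_t^c)\le C\rho_t^8\sum_lv_{tl}^4\le Cv_t^2.\tag{S.5}$$

Every real $y$ has an $l$ with $|y-y_l|\le b_l/30$ and $e^{-1/40}\le(1+y^2)^{1/2}/b_l\le e^{1/40}$. This has two consequences. First, on $\mathcal G_t$,

$$(t+\mathrm iy)I-A_t-u\Delta_t-\zeta G\ \text{ is invertible for }y\in\mathbb R,\ |u|\le\frac{(1+y^2)^{1/2}}{16},\ |\zeta|\le\rho_t.\tag{S.6}$$

Second, on $\bigcap_t\mathcal G_t$, taking $u=\zeta=1$ in (S.4) shows that $|\mathrm{Im}\,z_j|<30$ for every $j$.

**Step 3: A harmonic majorant.** Fix $t$ and work on $\mathcal G_t$. Subtracting $tI$ from $A$, we take $t=0$ in this step and the next. Let $n_t=|J_t|$ and $j_0=\#\{j:\lambda_j\ge1\}$.

By (S.6), $A_t+\zeta G$ has no eigenvalue on the imaginary axis when $|\zeta|\le\rho_t$. Its Riesz projection $P(\zeta)$ for the right half-plane is therefore holomorphic in $\zeta$, and has constant rank $j_0$. In particular, if $n_t=0$, then exactly $j_0$ of the $z_j$ have positive real part.

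Suppose that $n_t\ge1$. For a matrix $M$, let $\Phi(M)$ be the sum of the positive parts of the real parts of its eigenvalues. Integrals over $y\in\mathbb R$ are understood as symmetric limits. The identity $\int\log|(\mathrm iy-z)/(\mathrm iy)|\,dy=\pi|\mathrm{Re}\,z|$ gives

$$\Phi(A+\zeta G)-\Phi(A_t+\zeta G)=\frac12\mathrm{tr}(\Delta_t)+\frac1{2\pi}\int\log|\det(I-Q_y)|\,dy,$$

where $Q_y=(\mathrm iyI-A_t-\zeta G)^{-1}\Delta_t$.

The matrix $Q_y$ has at most $n_t$ nonzero eigenvalues. By (S.6), each has modulus at most $16(1+y^2)^{-1/2}$. Since $\log|1-z|\le-\mathrm{Re}\,z+|z|^2/2$ for every complex $z$,

$$\log|\det(I-Q_y)|\le-\mathrm{Re}\,\mathrm{tr}(Q_y)+\frac{128n_t}{1+y^2}.$$

We also have $(2\pi)^{-1}\int(\mathrm iyI-A_t-\zeta G)^{-1}dy=I/2-P(\zeta)$, and $\Phi(A_t+\zeta G)=\mathrm{Re}\,\mathrm{tr}\{P(\zeta)(A_t+\zeta G)\}$. Combining these facts,

$$\Phi(A+\zeta G)\le H(\zeta)+64n_t,\qquad H(\zeta)=\mathrm{Re}\,\mathrm{tr}\{P(\zeta)(A+\zeta G)\}.\tag{S.7}$$

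The function $H$ is harmonic on $|\zeta|<\rho_t$. Both $A$ and $P(0)$ are upper triangular, and the diagonal of $P(0)$ is the indicator of $j\le j_0$. Hence $H(0)=\sum_{j\le j_0}\lambda_j$.

**Step 4: Averages over a cell.** Let $S_j(\zeta)$ be the sum of the $j$ largest real parts of the eigenvalues of $A+\zeta G$, with $S_0=0$. It is the logarithm of the spectral radius of the $j$th exterior power of $\exp(A+\zeta G)$. By Vesentini's theorem, the logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Ransford, 1995, Theorem 6.4.2). So $S_j$ is subharmonic.

Clearly $S_j(\zeta)\le\Phi(A+\zeta G)$. By (S.7), the two functions

$$g_j=\frac{S_j-H-64n_t}{65n_t},\qquad j\in\{j_0,\ j_0+n_t\},$$

are nonpositive and subharmonic. They satisfy $g_j(0)\ge-1$, because $|\lambda_i|\le1$ for $i\in J_t$. Lemma 3 shows that, outside a set of $\theta$ of probability at most $C\rho_t^{-8}=Cv_t^2$,

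$$\left|S_{j_0+n_t}(e^{\mathrm i\theta})-S_{j_0}(e^{\mathrm i\theta})\right|\le1300\,n_t.$$

Both the event $\mathcal G_t$ and the law of $G$ are invariant under $G\mapsto e^{\mathrm i\theta}G$. Undo the shift, and write $\bar x_t=n_t^{-1}\sum_{j\in J_t}\mathrm{Re}\,z_j$. Fubini's theorem gives

$$\mathbb P\left(\mathcal G_t\cap\{|\bar x_t-t|>1300\}\right)\le Cv_t^2.\tag{S.8}$$

**Step 5: Individual eigenvalues.** By (S.3), (S.5) and (S.8), with probability at least $1-Cv^2$, all the $\mathcal G_t$ hold and $|\bar x_t-t|\le1300$ for every nonempty $J_t$.

Work on this event, and let $j\in J_t$. If $J_{t+2}$ is nonempty, its indices are smaller than $j$, so $\mathrm{Re}\,z_j\le\bar x_{t+2}\le t+1302$. If it is empty, Step 3 shows that fewer than $j$ eigenvalues have real part above $t+2$, so $\mathrm{Re}\,z_j\le t+2$. The same argument with $J_{t-2}$ gives $\mathrm{Re}\,z_j\ge t-1302$. Hence $|z_j-a_j|\le1303+30+1/4<1400$.

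The bound on the expectation follows by integrating the tail. ∎

### S3. Proof of Theorem 2

Put $\delta=\mathbb E\|X-X'\|=\mathbb E\|\phi(X)\|^2$. For every $x$, both $\|\phi(x)\|^2$ and $\delta$ are at most $2\mathbb E\|x-X'\|$. Thus

$$\mathbb E\{\|F(X)-\mu\|_F^2\|\phi(X)\|^2\}\le2\kappa,\qquad\delta\,\mathbb E\|F(X)-\mu\|_F^2\le2\kappa.\tag{S.9}$$

The matrix $n^2\Gamma$ is the Gram matrix of the $\phi(X_h)$ after centering at their sample mean. Hence $\mathbb E\,\mathrm{tr}(\Gamma)\le\delta/n$.

Condition on the predictors and on $\pi$. Then $V_l=F_l+E_l$, where $F_l=\sum_he_{lh}F(X_h)_{(k)}$ and the $E_l$ are independent copies of $\varepsilon_{(k)}$. Place the matrices $\nu_l^{1/2}(V_l+\mathrm iV_{q+\pi(l)})$, $l\le q$, side by side to form $Z$. Add zero columns if necessary, so that $Z$ has at least $r_k$ columns. We can write

$$Z=\Theta_0+\mathrm i\Theta_1+G,$$

where $\Theta_0$ has blocks $\nu_l^{1/2}F_l$ and $\Theta_1$ has blocks $\nu_l^{1/2}F_{q+\pi(l)}$. The matrix $G$ is circular normal, with independent blocks of covariance $2\nu_l\Sigma$. The map $\mathcal D/\sqrt2$ is a complex linear isometry. So $\mathcal D(G)$ is circular normal, and

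$$v\{\mathcal D(G)\}\le4\|\Sigma\|_F\,\mathrm{tr}(\Gamma).$$

The eigenvalues of $\mathcal D(Z)$ are the two square roots of each eigenvalue of $ZZ^{\mathrm T}=\widehat M_{\mathbb C}^{(k)}$, together with zeros. Their $r_k$ largest real parts are therefore the $\widehat\sigma_j$. The Hermitian part of $\mathcal D(\Theta_0+\mathrm i\Theta_1)$ is $\mathcal D(\Theta_0)$. Its $r_k$ largest eigenvalues are the singular values $\sigma_j(\Theta_0)$. Theorem 1 bounds the conditional expectation of $\max_j|\widehat\sigma_j-\sigma_j(\Theta_0)|$ by

$$C\|\Theta_1\|_F+C\{\|\Sigma\|_F\,\mathrm{tr}(\Gamma)\}^{1/2}.\tag{S.10}$$

The second term has expectation at most $C(\kappa/n)^{1/2}$.

Let $S=\sum_h\|F(X_h)-\mu\|_F^2$, so that $\sum_l\|F_l\|_F^2\le S$. Averaging over $\pi$ gives $\mathbb E_\pi\|\Theta_1\|_F^2\le\mathrm{tr}(\Gamma)S/q$. By the Cauchy–Schwarz inequality, (S.9) and $q\ge n/4$,

$$\mathbb E\{\mathrm{tr}(\Gamma)S/q\}^{1/2}\le(8\kappa/n)^{1/2}.\tag{S.11}$$

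This controls the first term in (S.10).

It remains to compare $\Theta_0$ with $\Theta$. With bars denoting sample means, let

$$\Theta_n=\frac1n\sum_h\{F(X_h)-\mu\}_{(k)}\otimes\phi(X_h)^*-(\bar F-\mu)_{(k)}\otimes\bar\phi^{\,*}.$$

Then $\Theta_n\Theta_n^*=\sum_{l<n}\nu_lF_lF_l^{\mathrm T}$. Deleting the blocks with $l>q$ changes each singular value by at most $(\nu_{q+1}S)^{1/2}\le\{\mathrm{tr}(\Gamma)S/q\}^{1/2}$, which (S.11) controls. Finally, (S.9) gives

$$\mathbb E\|\Theta_n-\Theta\|_F\le(2\kappa/n)^{1/2}+(2\kappa)^{1/2}/n.$$

Weyl's inequality for singular values completes the proof. ∎

### S4. Proof of Theorem 3

Dividing the response by $s$, we assume $s=1$. Put $\epsilon=\kappa/n_0$. We may assume $\epsilon\le1/8$, since the result is otherwise trivial. The three block sizes add up to a Poisson$(n/8)$ variable, which exceeds $n/2$ with probability at most $e^{-n/4}$. We may therefore argue as if infinitely many independent $Z_h$ were available.

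Let $\mathcal S$ be the second moment operator $B\mapsto\mathbb E(\langle Z_1,B\rangle Z_1)$. Conditioning on the two predictors in a pair gives

$$\|\mathcal S\|_F\le\tfrac12\mathbb E\left[\|X-X'\|\left\{\|F(X)-F(X')\|_F^2+2\|\Sigma(X)\|_F\right\}\right]\le2\kappa.$$

By (S.9), $\sum_j\sigma_j^2=\|\Theta\|_F^2\le2\kappa\le n$. So the counting measure $\eta_0$ of the nonzero $\sigma_j$ is supported in $[0,\sqrt n]$, and

$$d_*:=\int\min(1,u^2)\,d\eta_0(u)\le\min(d_k,n).$$

**Step 1: Linearization.** Consider one block, of size $N$. Write $\Theta=\sum_j\sigma_j\alpha_j\beta_j^*$ for the singular value decomposition. Put $\bar Z=n_0^{-1}\sum_{h\le N}Z_h$ and $\xi_j=\langle\alpha_j\beta_j^*,\bar Z-\Theta\rangle$. We show that

$$\widehat\psi(t)=\sum_j\{1-\cos(t\sigma_j)\}+t\sum_j\sin(t\sigma_j)\xi_j+R(t),\qquad\|R(t)\|_{L^2}\le2\epsilon t^2e^{t^2/4}.\tag{S.12}$$

Suppose first that the $Z_h$ are finite matrices. Put $H_h=\mathcal D(Z_h)$, $A=\mathcal D(\Theta)$ and $T=\mathbb E(H_1\otimes H_1)$. Then $\|T\|_F=2\|\mathcal S\|_F\le4\kappa$. For $U=\prod_{h\le N}(I+\mathrm itH_h/n_0)$, the Poisson generating function gives

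$$\mathbb EU=e^{\mathrm itA},\qquad\mathbb E(U\otimes\bar U)=\exp(\mathcal L+t^2T/n_0),\qquad\mathcal L=\mathrm it(A\otimes I-I\otimes A).$$

Expand the last exponential in powers of $T$ by Duhamel's formula, and take traces. The left side becomes $\mathbb E|\mathrm{tr}\,U|^2$. The term of order zero is $|\mathbb E\,\mathrm{tr}\,U|^2$. The term of order one is $t^2n_0^{-1}\mathbb E|\mathrm{tr}(H_1e^{\mathrm itA})|^2$, which is the variance of

$$L_1=\mathrm it\,\mathrm{tr}\{e^{\mathrm itA}\mathcal D(\bar Z-\Theta)\}=-2t\sum_j\sin(t\sigma_j)\xi_j.$$

The exponentials of $\mathcal L$ are unitary. Hence the term of order $b\ge2$ has modulus at most $(4\epsilon t^2)^b/b!$.

For any square-integrable $g(H_1)$, independence and cyclicity of the trace give

$$\mathbb E\Big\{\mathrm{tr}(U)\sum_{h\le N}g(H_h)\Big\}=n_0\,\mathbb E\left[g(H_1)\,\mathrm{tr}\{(I+\mathrm itH_1/n_0)e^{\mathrm itA}\}\right].$$

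Taking $g(H)$ to be the complex conjugate of $\mathrm it\,\mathrm{tr}(He^{\mathrm itA})/n_0$ shows that $\mathrm{cov}(\mathrm{tr}\,U,L_1)=\mathrm{var}(L_1)$. Therefore

$$\mathbb E|\mathrm{tr}\,U-\mathbb E\,\mathrm{tr}\,U-L_1|^2\le\sum_{b\ge2}\frac{(4\epsilon t^2)^b}{b!}\le8\epsilon^2t^4e^{t^2/2},$$

which proves (S.12) in finite dimensions.

In general, restrict the $Z_h$ to increasing finite-dimensional subspaces that contain the $\beta_j$ and have dense union. Restriction does not increase $\|\mathcal S\|_F$, and (S.12) follows from Fatou's lemma.

**Step 2: The true measure is feasible.** Fourier inversion gives

$$f_x(u)=\frac2\pi\int_0^\infty t^{-1}e^{-t^2/2}\sin(tx)\{1-\cos(tu)\}\,dt.$$

By (S.12), the statistic (2.4) equals

$$\int f_x\,d\eta_0+\sum_jf_x'(\sigma_j)\xi_j+R_x,\qquad\Big\|\sup_x|R_x|\Big\|_{L^2}\le C\epsilon.$$

So, with probability at least $1-C\epsilon^2$, we have $\sup_x|R_x|\le c_0/2$ in all three blocks.

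Since $f_x'(u)=\varphi(u-x)(1-e^{-2ux})$, for $x\ge2$ and $u\ge0$ we have

$$c\min(1,u)e^{-(u-x)^2/2}\le f_x'(u)\le C\min(1,u)e^{-2(u-x)^2/5}.\tag{S.13}$$

Put $W_x=\int w_x\,d\eta_0$, and let $I_l=\{j:l<\sigma_j\le l+1\}$ for integers $l\ge0$. The upper bound in (S.13) gives

$$\sum_{j\in I_l}f_x'(\sigma_j)^2\le Ce^{-2|x-l|}W_x.$$

Let $\omega_l$ be the operator norm of the compression of $\mathcal S$ to $\mathrm{span}\{\alpha_j\beta_j^*:j\in I_l\}$. These spaces are orthogonal, so $\sum_l\omega_l^2\le4\kappa^2$. By the Minkowski and Chebyshev inequalities,

$$p_x:=\mathbb P\Big\{\Big|\sum_jf_x'(\sigma_j)\xi_j\Big|>\frac{c_0}2(1+W_x)\Big\}\le\frac C{n_0}\Big(\sum_le^{-|x-l|}\omega_l^{1/2}\Big)^2.$$

Young's convolution inequality in $\ell^4$ gives $\sum_xp_x^2\le C\epsilon^2$. For a given $x$, this event occurs in at least two of the three blocks with probability at most $3p_x^2$. Thus $\eta_0$ satisfies (2.5) for all $x$ with probability at least $1-C\epsilon^2$.

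**Step 3: Feasible measures have close quantiles.** Suppose that $\eta_0$ is feasible, and let $\eta$ be the selected measure. Then $\int\min(1,u^2)\,d\eta\le d_*+1$. Define $a(y)=\inf\{u\ge0:\eta_0(u,\infty)\le y\}$, and define $b(y)$ in the same way from $\eta$. Let $L=C\{\log(2+d_*)\}^{1/2}\ge2$, with $C$ large. We claim that, for all $y>0$,

$$a(y+1/4)\le b(y)+2L+1,\qquad b(y+1/4)\le a(y)+2L+1.\tag{S.14}$$

Suppose the first inequality fails, and put $y'=y+1/4$. There is then an integer $x$ with $b(y)+L\le x\le a(y')-L$. It lies in $[2,\sqrt n]$. Write $\bar f_x=f_x(\infty)-f_x$, and note that $f_x(\infty)>0.9$. Since $f_x(0)=0$,

$$\int f_x\,d(\eta_0-\eta)=\frac{f_x(\infty)}4+\int_0^y\bar f_x(b)+\int_{y'}^\infty f_x(a)-\int_0^{y'}\bar f_x(a)-\int_y^\infty f_x(b).$$

In the last two integrals, $a\ge x+L$ and $b\le x-L$, respectively. By the upper bound in (S.13), these integrals total at most $C(d_*+1)e^{-L^2/3}$. The integrals of $w_x(a)$ and $w_x(b)$ over the same ranges satisfy the same bound. Our choice of $L$ makes it as small as we wish.

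For the other two integrals, integrate the lower bound in (S.13) over $[\max(u-1,0),u]$ and over $[u+1,u+2]$. This gives $\min\{f_x(u),\bar f_x(u)\}\ge cw_x(u)$ for all $u\ge0$. Consequently,

$$\int f_x\,d(\eta_0-\eta)\ge c_1\Big(1+\int w_x\,d\eta_0+\int w_x\,d\eta\Big),$$

where the universal constant $c_1$ does not depend on $c_0$. With $c_0=c_1/3$, this contradicts the feasibility of both measures. The second inequality in (S.14) follows by symmetry.

Finally, $a(j-3/4)=a(j-1/4)=\sigma_j$ and $b(j-1/2)=\check\sigma_j$. So (S.14) gives $|\check\sigma_j-\sigma_j|\le2L+1$ for every $j$. ∎

### S5. Proofs of Theorem 4 and Corollary 1

On $\mathcal F$, we have $\kappa\le5\|\Sigma\|_F\,\mathbb E\|X-X'\|$. Theorem 2 therefore gives the upper bound.

The lower bound uses the standard second moment method for spiked matrices; see, for example, Perry et al. (2018). Choose a scalar function $f$ such that $|f|\le1$ and $f(X)$ is nonconstant. Its MDD given $X$, denoted by $\gamma$, is positive, because the MDD vanishes only under mean independence (Lee and Shao, 2018).

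Work in eigenbases of $\Sigma_1$ and $\Sigma_2$. Let $a$ and $b$ be their vectors of eigenvalues, so that $\|\Sigma\|_F=\|a\|\|b\|$. Draw unit vectors $u,v$ with coordinates $\pm a_i/\|a\|$ and $\pm b_j/\|b\|$, using independent fair signs. For $0<\theta<1$, put

$$F(x)_{(k)}=\left(\frac{\theta\|\Sigma\|_F}n\right)^{1/2}f(x)\,uv^{\mathrm T}.$$

Every such $F$ belongs to $\mathcal F$, and has $d_k=1$ and $\sigma_1^2=\gamma\theta\|\Sigma\|_F/n$.

Let $\mathbb P_1$ be the resulting mixture law of the sample, and let $\mathbb P_0$ be the law under $F=0$. Integrating the product of two normal likelihood ratios gives

$$1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\exp\Big\{\frac\theta n\sum_hf(X_h)^2\,S_1S_2\Big\},$$

where $S_1=\sum_i\pm a_i/\|a\|$ and $S_2=\sum_j\pm b_j/\|b\|$ have independent fair signs. Both satisfy $\mathbb Ee^{tS}\le e^{t^2/2}$. Hence

$$1+\chi^2(\mathbb P_1,\mathbb P_0)\le\mathbb Ee^{\theta^2S_1^2/2}\le(1-\theta^2)^{-1/2}.$$

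For $\theta=1/2$, the total variation distance is at most $1/5$. Every estimator then satisfies

$$\mathbb E_0|\widetilde\sigma_1|+\mathbb E_1|\widetilde\sigma_1-\sigma_1|\ge\frac45\left(\frac{\gamma\|\Sigma\|_F}{2n}\right)^{1/2},$$

which proves (i). For (ii), take $\theta=n\lambda_n/(\gamma\|\Sigma\|_F)\to0$. The total variation distance then tends to zero.

For Corollary 1, we have $\max_j|\widetilde\sigma_j-\sigma_j|\le t_n$ with probability at least $1-\alpha$. This follows from Theorem 2 and Markov's inequality in setting (a), and from Theorem 3 in setting (b). On this event, $\sigma_j=0$ implies $\widetilde\sigma_j\le t_n$, and $\sigma_j>2t_n$ implies $\widetilde\sigma_j>t_n$. ∎
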